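\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\biboptions{numbers,sort&compress}

\newcommand{\eps}{\varepsilon}
\newcommand{\Co}{\mathcal C}
\newcommand{\Ko}{\mathcal K}
\newcommand{\aKo}{\hat{\mathcal K}}
\newcommand{\Ho}{\mathcal H}
\newcommand{\aHo}{\hat{\mathcal H}}
\newcommand{\Io}{\mathcal I}
\newcommand{\Vo}{\mathcal V}
\newcommand{\Hi}{\mathbb X}
\newcommand{\Bs}{\mathbb B}
\newcommand{\Imag}{\mathrm{Im}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}

\begin{document}

\begin{frontmatter}

\title{Two Reflections to Simplify the Theory of Dimension-Reduced Geometric Markov Chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Geometric MCMC for Bayesian inverse problems becomes affordable when the Gauss--Newton Hessian is cut down to its $r$ leading eigen-directions. Lan showed that the resulting Langevin and Hamiltonian samplers are well defined on function space, found their acceptance probabilities, and bounded the change that the truncation causes in their proposals. The existing arguments use the Feldman--H\'ajek theorem, a Cameron--Martin factor for every half step of the integrator, and a coupled pair of error recursions.

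We give short, self-contained proofs of all three theorems. After a shift of the velocity, a leapfrog step is a product of two reflections. One preserves the prior, and the other preserves the law of the extended state. The only density to be computed is a ratio of two finite-dimensional Gaussian densities, and the Hamiltonian acceptance ratio is a product of Langevin ratios. The same decomposition, with an identity that exhibits truncation as a relative perturbation of the force, reduces the trajectory error to one scalar recursion. The resulting constant is explicit and independent of $r$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The posterior of a PDE-constrained inverse problem is a measure on a function space. A sampler that is meant to survive mesh refinement should therefore make sense on that space. Such samplers include pCN, $\infty$-MALA and $\infty$-HMC \cite{beskos08,beskos11,cotter13}, the likelihood-informed method DILI \cite{cui16}, and the geometric methods $\infty$-mMALA and $\infty$-mHMC \cite{beskos17}. Lan \cite{lan19} lowers the cost of the last two by truncating the Hessian at each position. His paper contains three theorems. Two state that the reduced samplers, DR-$\infty$-mMALA and DR-$\infty$-mHMC, are valid. The third, announced in its abstract, compares their proposals with the full ones and with DILI.

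For validity, \cite{lan19} appeals to Theorems 3.5 and 3.10 of \cite{beskos17}, which rest on the Feldman--H\'ajek and Cameron--Martin theorems. The Hamiltonian case has been simplified before. Beskos, Kalogeropoulos and Pazos \cite{beskos13} replace the finite-dimensional approximation of \cite{beskos11} by a recursion for densities, with two Cameron--Martin factors per leapfrog step. Glatt-Holtz, Krometis and Mondaini \cite{ghkm23} combine this idea with an involution and a formula for iterated push-forwards; see also \cite[Section 2.4]{ghkms24}. Theirs is the simplest treatment we know that covers the geometric samplers, and it takes the density of the position-dependent velocity law as an input. For the error bounds we know only the proof in \cite[Appendix D]{lan19}. It estimates positions and velocities separately, and its constant depends on the reduced trajectory, hence on $r$.

In this paper we reprove the three theorems by working with the velocity \emph{after} the first half step. Given the position, this variable is Gaussian. Up to a sign, the two half steps between consecutive rotations reflect it about its own mean. They leave its law unchanged, so no density has to be carried through them.

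This simplifies three things. First, the Langevin case needs only Gaussian densities in dimension at most the number of observations. Second, the Hamiltonian case follows from it with no further change of measure. Third, the trajectory error obeys a single scalar inequality, which also gives a constant independent of $r$. The two one-step bounds in the comparison theorem were already elementary, and for them we only merge Lan's two computations.

Several ingredients are borrowed. The acceptance rule for involutions is from \cite{tierney98,andrieu20,ghkm23}. Splitting the prior into a finite-dimensional part and an independent remainder underlies \cite{cui16}. One leapfrog step is known to give a Langevin proposal \cite{neal11,beskos17}, and products of one-step acceptance ratios appear in \cite{riou22}. Writing a reversible map as a product of two involutions is classical \cite{lamb98}, and reflecting a Gaussian variable about its conditional mean is the extreme case of over-relaxation \cite{adler81}. What we add is their combination in this setting, together with the use of identity \eqref{eq:relative}.

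Section \ref{sec:review} fixes the setting, and Section \ref{sec:DR} records two properties of the truncation. Section \ref{sec:alg} states the theorems and introduces the reflections. Section \ref{sec:conclusion} discusses the scope of the argument. The proofs of the theorems are in the appendix and use no result from the papers above.

\section{Review of Background}\label{sec:review}

\subsection{Bayesian Inverse Problems}

Let $(\Hi,\langle\cdot,\cdot\rangle,\|\cdot\|)$ be a real separable Hilbert space. The unknown $u$ has prior $\mathcal N(0,\Co)$, where $\Co$ has eigenvalues $c_j>0$. We identify $u$ with its coordinates in an orthonormal eigenbasis of $\Co$ and put $\Hi^s=\{u:\sum_j j^{2s}u_j^2<\infty\}$. The data are $y=\mathcal G(u)+e\in\mathbb R^m$ with $e\sim\mathcal N(0,\Sigma)$, so the potential is $\Phi=\frac12|\Sigma^{-1/2}(y-\mathcal G(u))|^2$. The hypotheses of \cite{lan19} are as follows.

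\begin{asump}\label{asump}
For some $\kappa>1/2$ we have $\sqrt{c_j}=\Theta(j^{-\kappa})$. For some $\ell\in[0,\kappa-1/2)$, each component $\mathcal G_k$ is Fr\'echet differentiable on $\Hi^\ell$, with $\nabla\mathcal G_k(u)\in\Hi^{-\ell}$.
\end{asump}

We work with the whitened variable $v=\Co^{-1/2}u$. The condition $u\in\Hi^\ell$ becomes $v\in\Bs:=\Hi^{\ell-\kappa}$. The dual of $\Bs$ is $\Bs^*=\Hi^{\kappa-\ell}\subset\Hi$, and $\langle\cdot,\cdot\rangle$ also denotes their pairing. The prior $\mu_0=\mathcal N(0,\Io)$ of $v$ has independent standard normal coordinates. It is carried by $\Bs$ because $\kappa-\ell>1/2$. The posterior is $\mu(dv)=Z^{-1}e^{-\Phi(v)}\mu_0(dv)$.

Let $J(v):\mathbb R^m\to\Bs^*$ have columns $\Co^{1/2}\nabla\mathcal G_k(u)$. The whitened gradient and Gauss--Newton Hessian are
\begin{equation}\label{eq:GNH}
\nabla\Phi(v)=J(v)\Sigma^{-1}(\mathcal G(u)-y),\qquad \Ho(v)=J(v)\Sigma^{-1}J(v)^*.
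\end{equation}

\subsection{Infinite-Dimensional Geometric MCMC}

The methods of \cite{beskos17} use the covariance and drift
\[
\Ko(v)=(\Io+\Ho(v))^{-1},\qquad g(v)=v-\Ko(v)\big(v+\nabla\Phi(v)\big).
\]
Let $\xi\sim\mu_0$. For $h>0$ put $\rho_0=\frac{1-h/4}{1+h/4}$, $\rho_1=1-\rho_0$ and $\rho_2=\sqrt{1-\rho_0^2}$, so that $\rho_2\sqrt h/2=\rho_1$. The $\infty$-mMALA proposal is
\begin{equation}\label{eq:mala}
v'=\rho_0v+\rho_2w,\qquad w=\tfrac{\sqrt h}{2}\,g(v)+\Ko(v)^{1/2}\xi .
\end{equation}
For $\eps>0$ and an integer $I\ge1$, $\infty$-mHMC starts from $v_0=v$, $\tilde v_0=\Ko(v)^{1/2}\xi$ and proposes $v_I$, where
\begin{equation}\label{eq:leapfrog}
w_i=\tilde v_i+\tfrac\eps2\,g(v_i),\qquad
\begin{bmatrix}v_{i+1}\\ w_i^+\end{bmatrix}
=\begin{bmatrix}\cos\eps&\sin\eps\\-\sin\eps&\cos\eps\end{bmatrix}
\begin{bmatrix}v_i\\ w_i\end{bmatrix},\qquad
\tilde v_{i+1}=w_i^++\tfrac\eps2\,g(v_{i+1}).
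\end{equation}

\subsection{Acceptance Rule for an Involution}

We call a sampler \emph{well defined} if its proposals stay in $\Bs$, its acceptance ratio is finite and positive, and its transition kernel is $\mu$-reversible. In the original variable it is then a chain on $\Hi^\ell\subset\Hi$. We include the proof of the following known rule \cite{tierney98,andrieu20,ghkm23}.

\begin{lem}\label{lem:rule}
Let $\nu(dv,dw)=\mu(dv)\nu_v(dw)$ for a Markov kernel $\nu_v$ on $\Bs$. Let $S$ be a measurable involution of $\Bs^2$, and let $Q:\Bs^2\to(0,\infty)$ be measurable with
\begin{equation}\label{eq:weight}
\int (f\circ S)\,Q\,d\nu=\int f\,d\nu\qquad\text{for all measurable }f\ge0.
\end{equation}
From $v$, draw $w\sim\nu_v$ and move to the first component of $S(v,w)$ with probability $1\wedge Q(v,w)$; otherwise stay at $v$. This chain is $\mu$-reversible.
\end{lem}

\begin{proof}
Using \eqref{eq:weight} twice gives $\int f\,(Q\circ S)\,Q\,d\nu=\int f\,d\nu$, so $(Q\circ S)\,Q=1$ almost everywhere. Hence, for $F\ge0$, \eqref{eq:weight} gives
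\[
\int F(z,Sz)\,(1\wedge Q(z))\,\nu(dz)=\int F(Sz,z)\,(Q(z)\wedge1)\,\nu(dz).
\]
Taking $F$ to depend only on the two first components gives detailed balance for accepted moves. Rejected moves lie on the diagonal.
\end{proof}

\section{Dimension Reduction}\label{sec:DR}

Let $\lambda_1(v)\ge\lambda_2(v)\ge\dots\ge0$ be the eigenvalues of $\Ho(v)$. Let the columns of $\Vo_r(v)$ be orthonormal eigenvectors for the first $r$ of them, with ties broken measurably. Omitting the argument $v$, set
\[
\Lambda_r=\mathrm{diag}(\lambda_1,\dots,\lambda_r),\qquad D_r=(I_r+\Lambda_r)^{-1},\qquad P=\Vo_r\Vo_r^*,\qquad \aHo=\Vo_r\Lambda_r\Vo_r^*.
\]
For switches $\gamma_r,\gamma_\perp\in\{0,1\}$ let $s(\gamma)=\gamma_rP+\gamma_\perp(\Io-P)$. The reduced covariance and drift of \cite{lan19} are
\begin{equation}\label{eq:reduced}
\aKo=(\Io+\aHo)^{-1}=\Io+\Vo_r(D_r-I_r)\Vo_r^*,\qquad
\hat g(v)=v-\aKo\big(v+s(\gamma)\nabla\Phi\big)=\aKo\big(\aHo v-s(\gamma)\nabla\Phi\big).
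\end{equation}

We need two observations. The first serves the validity theorems. By \eqref{eq:GNH}, the space $E(v):=\Imag\,\Ho(v)=\Imag\,J(v)$ contains $\nabla\Phi(v)$. It is invariant under $P$ and $\aKo$, which commute with $\Ho$. Therefore
\begin{equation}\label{eq:finite}
\hat g(v)\in E(v),\qquad \Imag\,\aHo(v)\subset E(v),\qquad E(v)\subset\Bs^*,\qquad \dim E(v)<\infty.
\end{equation}
In particular, $\aHo$ and the powers of $\aKo$ act on all of $\Bs$, and $\langle\hat g(v),w\rangle$ is finite for every $w\in\Bs$.

The second serves the error bounds. The discarded part $\Ho_\perp=\Ho-\aHo$ has norm $\lambda_{r+1}$ and satisfies $\aHo\Ho_\perp=0$. Thus $\Io+\Ho=(\Io+\aHo)(\Io+\Ho_\perp)$, that is, $\aKo=(\Io+\Ho_\perp)\Ko$. Applying this to $v+\nabla\Phi$ gives, for $\gamma_r=\gamma_\perp=1$,
\begin{equation}\label{eq:relative}
\hat g(v)-g(v)=\Ho_\perp(v)\,\big(g(v)-v\big).
\end{equation}
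So truncation changes the force $g(v)-v$ by a relative amount of at most $\lambda_{r+1}(v)$.

\section{Dimension Reduced Algorithms}\label{sec:alg}

DR-$\infty$-mMALA and DR-$\infty$-mHMC are \eqref{eq:mala} and \eqref{eq:leapfrog} with $(\aKo,\hat g)$ in place of $(\Ko,g)$. To treat them together, put
\[
b=\tfrac{\sqrt h}2\,\hat g,\quad\theta=\arccos\rho_0\quad\text{(mMALA)};\qquad\qquad
b=\tfrac\eps2\,\hat g,\quad\theta=\eps\quad\text{(mHMC)}.
\]
Both begin by drawing $w=b(v)+\aKo(v)^{1/2}\xi$. We define
\begin{equation}\label{eq:reflections}
\begin{gathered}
\nu(dv,dw)=\mu(dv)\,\mathcal N\big(b(v),\aKo(v)\big)(dw),\\
R(v,w)=(v\cos\theta+w\sin\theta,\ v\sin\theta-w\cos\theta),\qquad
M(v,w)=(v,\ 2b(v)-w).
\end{gathered}
\end{equation}
The maps $R$ and $M$ are involutions of $\Bs^2$. The map $R$ preserves $\mu_0\otimes\mu_0$, since it acts orthogonally on each pair of coordinates. The map $M$ preserves $\nu$, since it amounts to replacing $\xi$ by $-\xi$.

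\subsection{Dimension-Reduced $\infty$-mMALA}

\begin{thm}[{\cite[Section 4.1]{lan19}}]\label{thm:mala}
Under Assumption \ref{asump}, DR-$\infty$-mMALA is well defined, with acceptance probability
\[
a(v,v')=1\wedge\frac{p\big(v',(v-\rho_0v')/\rho_2\big)}{p\big(v,(v'-\rho_0v)/\rho_2\big)},
\]
where, with all coefficients evaluated at $v$ and $|D_r|=\det D_r=\det\aKo$,
\begin{equation}\label{eq:p-mala}
p(v,w)=|D_r|^{-1/2}\exp\Big\{-\Phi-\tfrac h8\|\aKo^{-1/2}\hat g\|^2+\tfrac{\sqrt h}2\langle\aKo^{-1/2}\hat g,\aKo^{-1/2}w\rangle-\tfrac12\langle w,\aHo w\rangle\Big\}.
\end{equation}
\end{thm}

\begin{proof}
See \ref{apx:mala}.
\end{proof}

\begin{rk}
The statement in \cite{lan19} prints $g$ for $\hat g$ in the cross term of \eqref{eq:p-mala}. Its proof, and the corollary that follows it, use $\hat g$.
\end{rk}

\subsection{Dimension-Reduced $\infty$-mHMC}

Along a trajectory put $z_i=(v_i,w_i)=(v_i,\,b(v_i)+\tilde v_i)$. The rotation in \eqref{eq:leapfrog} says that $Rz_i=(v_{i+1},-w_i^+)$, and the last half step says that $-w_i^+=b(v_{i+1})-\tilde v_{i+1}$. Hence
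\begin{equation}\label{eq:factor}
Rz_i=\big(v_{i+1},\,b(v_{i+1})-\tilde v_{i+1}\big),\qquad z_{i+1}=MRz_i .
\end{equation}
This holds for any drift, so it also holds for the full algorithm with $b=\frac\eps2g$.

\begin{thm}[{\cite[Section 4.2]{lan19}}]\label{thm:hmc}
Under Assumption \ref{asump}, DR-$\infty$-mHMC is well defined, with acceptance probability $1\wedge e^{-\Delta E}$, where
\begin{align*}
\Delta E&=U(v_I,\tilde v_I)-U(v_0,\tilde v_0)+\tfrac\eps2\sum_{i=0}^{I-1}\big(\langle\hat g(v_i),\tilde v_i\rangle+\langle\hat g(v_{i+1}),\tilde v_{i+1}\rangle\big),\\
U(v,\tilde v)&=\Phi(v)+\tfrac12\langle\tilde v,\aHo(v)\tilde v\rangle+\tfrac12\log|D_r(v)|-\tfrac{\eps^2}8\|\hat g(v)\|^2 .
\end{align*}
\end{thm}

\begin{proof}
See \ref{apx:hmc}.
\end{proof}

\begin{rk}
The theorem in \cite{lan19} is the case $\gamma_\perp=0$. Its formula is obtained by substituting $\aHo=\Vo_r\Lambda_r\Vo_r^*$ and $\hat g=\Vo_rD_rg_r$, with $g_r=\Lambda_r\Vo_r^*v-\gamma_r\Vo_r^*\nabla\Phi$.
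\end{rk}

We turn to the comparison of proposals. Following \cite[Appendix D]{lan19}, the DILI proposal here is the DR-$\infty$-mMALA proposal with $D_r$ replaced by a covariance matrix $K_r$. That is, $\tilde\Ko=\Io+\Vo_r(K_r-I_r)\Vo_r^*$ replaces $\aKo$ in the noise and in the drift $v-\aKo(v+s(\gamma)\nabla\Phi)$.

\begin{thm}[{\cite[Section 4.2]{lan19}, with an explicit constant in (iii)}]\label{thm:bounds}
Let each $\Ho(v)$ be a non-negative self-adjoint trace-class operator on $\Hi$, of any rank, and let $\nabla\Phi(v)\in\Hi$. Form all proposals from the same $v,\xi\in\Hi$, and write $\lambda=\lambda_{r+1}(v)$.
\begin{itemize}
\item[(i)] Let $\gamma_r=1$. Put $c=\frac{\lambda}{1+\lambda}$ if $\gamma_\perp=1$, and $c=1$ if $\gamma_\perp=0$. Then
\[
\|v'_{\text{\rm DR-$\infty$-mMALA}}-v'_{\text{\rm $\infty$-mMALA}}\|
\le\rho_1\Big(\frac{\lambda}{1+\lambda}\|v\|+c\,\|\nabla\Phi(v)\|\Big)+\rho_2\,\frac{\lambda}{1+\lambda+\sqrt{1+\lambda}}\,\|\xi\| .
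\]
\item[(ii)] For all $\gamma_r$ and $\gamma_\perp$,
\[
\|v'_{\text{\rm DR-$\infty$-mMALA}}-v'_{\text{\rm DILI}}\|
\le\rho_1\|D_r-K_r\|_2\big(\|v\|+\|\nabla\Phi(v)\|\big)+\rho_2\|D_r^{1/2}-K_r^{1/2}\|_2\,\|\xi\| .
\]
\item[(iii)] Let $\gamma_r=\gamma_\perp=1$, and let $g$ be $L$-Lipschitz. Write $v_i$ for the positions of $\infty$-mHMC and $\hat v_i$ for those of DR-$\infty$-mHMC, and put
\[
\tau=I\eps,\qquad \bar\lambda=\max_{0\le i<I}\lambda_{r+1}(\hat v_i),\qquad G=\max_{0\le i<I}\|g(v_i)-v_i\| .
\]
Then
\begin{equation}\label{eq:hmc-bound}
\|\hat v_I-v_I\|\le\bar\lambda\,\big(\tau G+\tfrac12\|\xi\|\big)\,e^{\tau(L+(L+1)\bar\lambda)} .
\end{equation}
If both trajectories are instead given the same initial velocity, the term $\frac12\|\xi\|$ is omitted. In either case $\|\hat v_I-v_I\|=\mathcal O(\bar\lambda)$ as $\bar\lambda\to0$, with a constant independent of $r$.
\end{itemize}
\end{thm}

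\begin{proof}
See \ref{apx:bounds}.
\end{proof}

\begin{rk}
We have spelled out three conventions that the proof in \cite{lan19} uses tacitly. First, $\gamma_r=1$ in (i) and (iii). For $\gamma_r=0$ and $\gamma_\perp=1$, the two proposals in (i) differ by $\rho_1\Vo_rD_r\Vo_r^*\nabla\Phi$ even when $\lambda=0$. Second, that proof uses a single number $\lambda_{r+1}$ at all points of the reduced trajectory, and this number is our $\bar\lambda$. Third, the bounds concern $v$ and $\xi$ of finite norm, as in any discretization. The proof in \cite{lan19} treats only a common initial velocity, whereas \eqref{eq:hmc-bound} also lets each algorithm use its own velocity covariance.
\end{rk}

\section{Conclusion and Discussion}\label{sec:conclusion}

The factorization \eqref{eq:factor} serves both Hamiltonian results. Validity follows because $R$ preserves the prior and $M$ preserves $\nu$. The error bound follows because $R$ is an isometry, so that only the drift can increase the error.

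The validity proofs use Assumption \ref{asump} and the form of the likelihood only through the state space $\Bs$ and property \eqref{eq:finite}. They apply unchanged to any real measurable potential with $Z<\infty$, and to any measurable drift $\hat g$ and non-negative self-adjoint $\aHo$ that satisfy \eqref{eq:finite} for some spaces $E(v)$. This includes a basis in $\Bs^*$ frozen after adaptation. It also includes the full algorithms, on taking $r=m$ and $\gamma_r=1$. Like the original theorems, the results make no claim about mixing rates or about the chain while it is still adapting.

\begin{center}
{\Large\bf Appendix: Proofs}
\end{center}
\appendix

\section{Proof of Theorem \ref{thm:mala}}\label{apx:mala}

\begin{proof}
Up to \eqref{eq:one-step}, the argument applies to both choices of $(b,\theta)$.

Fix $v$, and let $\Pi$ be the orthogonal projection onto $E(v)$. By \eqref{eq:finite} it extends continuously to $\Bs$. The variables $\Pi\xi$ and $\xi-\Pi\xi$ are jointly Gaussian and uncorrelated, hence independent, and
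\[
b+\aKo^{1/2}\xi=\big(b+\aKo^{1/2}\Pi\xi\big)+(\xi-\Pi\xi).
\]
Only the component in $E(v)$ differs from that of $\xi$. So the density of $\mathcal N(b,\aKo)$ with respect to $\mu_0$ is a ratio of two Gaussian densities on the finite-dimensional space $E(v)$, namely
\[
|D_r|^{-1/2}\exp\big\{\tfrac12\|x\|^2-\tfrac12\langle x-b,(\Io+\aHo)(x-b)\rangle\big\},\qquad x=\Pi w .
\]
Thus $\nu=Z^{-1}p\cdot(\mu_0\otimes\mu_0)$, where
\begin{equation}\label{eq:p}
p(v,w)=|D_r|^{-1/2}\exp\big\{-\Phi+\langle b,w\rangle-\tfrac12\|b\|^2-\tfrac12\langle w-b,\aHo(w-b)\rangle\big\}
\end{equation}
is finite and positive everywhere. Put $q=(p\circ R)/p$. Since $R$ preserves $\mu_0\otimes\mu_0$, for $f\ge0$ we have
\begin{equation}\label{eq:one-step}
\int(f\circ R)\,q\,d\nu=Z^{-1}\!\int(fp)\circ R\;d(\mu_0\otimes\mu_0)=\int f\,d\nu .
\end{equation}

Lemma \ref{lem:rule} now applies with $S=R$ and $Q=q$. For mMALA we have $w=(v'-\rho_0v)/\rho_2$ and $R(v,w)=\big(v',(v-\rho_0v')/\rho_2\big)$. Expanding \eqref{eq:p} with $b=\frac{\sqrt h}2\hat g$ and $\aKo^{-1}=\Io+\aHo$ gives \eqref{eq:p-mala}. Hence $1\wedge q=a(v,v')$. Since $R$ exchanges $v$ and $v'$, \eqref{eq:one-step} also shows that the law of $(v',v)$ is equivalent to that of $(v,v')$, with density $q$.
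\end{proof}

\section{Proof of Theorem \ref{thm:hmc}}\label{apx:hmc}

\begin{proof}
By \eqref{eq:factor}, the proposal $v_I$ is the first component of $Sz_0$, where $S=R(MR)^{I-1}$. This is a palindrome in two involutions, so it is an involution. Since $M$ preserves $\nu$, applying \eqref{eq:one-step} to $f\circ M$ gives
\[
\int (f\circ MR)\,q\,d\nu=\int f\,d\nu .
\]
Using this $I-1$ times and \eqref{eq:one-step} once, we obtain \eqref{eq:weight} with
\[
Q(z_0)=q(z_0)\,q(z_1)\cdots q(z_{I-1}).
\]
By Lemma \ref{lem:rule}, it remains to check that $Q=e^{-\Delta E}$. From \eqref{eq:p},
\[
-\log p\big(v,\,b(v)\pm\tilde v\big)=U(v,\tilde v)\mp\langle b(v),\tilde v\rangle .
\]
By \eqref{eq:factor}, $z_i$ takes the upper sign and $Rz_i$ the lower one. Therefore
\[
-\log q(z_i)=U(v_{i+1},\tilde v_{i+1})-U(v_i,\tilde v_i)+\langle b(v_i),\tilde v_i\rangle+\langle b(v_{i+1}),\tilde v_{i+1}\rangle ,
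\]
and the sum over $0\le i<I$ is $\Delta E$.
\end{proof}

\section{Proof of Theorem \ref{thm:bounds}}\label{apx:bounds}

\begin{proof}
(i) and (ii). Each of the three proposals has the form
\[
v'=v-\rho_1Av-\rho_1B\,\nabla\Phi(v)+\rho_2A^{1/2}\xi ,
\]
with $(A,B)$ equal to $(\aKo,\aKo s(\gamma))$, $(\Ko,\Ko)$ or $(\tilde\Ko,\tilde\Ko s(\gamma))$. By the triangle inequality it suffices to bound the differences of $A$, $B$ and $A^{1/2}$.

In (i) these differences vanish on $\Imag\,P$. On its orthogonal complement they are diagonal in an eigenbasis of $\Ho$, with entries $1-d$, $\gamma_\perp-d$ and $1-\sqrt d$, where $(1+\lambda)^{-1}\le d\le1$. Their norms are thus at most $\frac\lambda{1+\lambda}$, $c$ and
\begin{equation}\label{eq:root}
1-\frac1{\sqrt{1+\lambda}}=\frac{\lambda}{1+\lambda+\sqrt{1+\lambda}}\le\frac\lambda2 .
\end{equation}
In (ii) they vanish on the complement, and on $\Imag\,P$ their matrices are $D_r-K_r$, $\gamma_r(D_r-K_r)$ and $D_r^{1/2}-K_r^{1/2}$.

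(iii). Put $L'=L+(L+1)\bar\lambda$. By \eqref{eq:relative} and the Lipschitz property, for $0\le i<I$,
\begin{equation}\label{eq:drift}
\|\hat g(\hat v_i)-g(v_i)\|\le L\|\hat v_i-v_i\|+\bar\lambda\,\|g(\hat v_i)-\hat v_i\|\le L'\|\hat v_i-v_i\|+\bar\lambda G .
\end{equation}
Let $z_i$ and $\hat z_i$ be the full and reduced states in \eqref{eq:factor}, and let $e_i=\|\hat z_i-z_i\|$ in the Hilbert space $\Hi\times\Hi$. The map $R$ is a linear isometry, so $\|\hat v_i-v_i\|\le e_{i-1}$ for $1\le i\le I$. The map $M$ changes a sign and adds $\eps$ times the drift. Hence
\[
e_i\le e_{i-1}+\eps\,\|\hat g(\hat v_i)-g(v_i)\|\le(1+\eps L')\,e_{i-1}+\eps\bar\lambda G,\qquad 1\le i<I .
\]
By \eqref{eq:root} and \eqref{eq:drift}, $e_0\le\frac12\bar\lambda(\eps G+\|\xi\|)$, and the term $\|\xi\|$ is absent if the initial velocities agree. Therefore
\[
\|\hat v_I-v_I\|\le e_{I-1}\le(1+\eps L')^{I-1}\big(e_0+(I-1)\eps\bar\lambda G\big)\le\bar\lambda\big(\tau G+\tfrac12\|\xi\|\big)e^{\tau L'} . \qedhere
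\]
\end{proof}

If one stops at the first inequality in \eqref{eq:drift}, the same recursion gives the bound $\bar\lambda(\tau\hat G+\frac12\|\xi\|)e^{\tau L}$, where
\[
\hat G=\max_{0\le i<I}\|g(\hat v_i)-\hat v_i\|\le\max_{0\le i<I}\big(\|\hat v_i\|+\|\nabla\Phi(\hat v_i)\|\big).
\]
This is the form of the estimate in \cite{lan19}: it is linear in $\bar\lambda$ for all values of $\bar\lambda$, and its constant is taken along the reduced trajectory.

\end{document}
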